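# Myopic Pricing With Delayed Information and Vanishing Nudges: Near-Optimal Bayesian Regret for Every Prior on Smooth, Strongly Concave Revenue Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller quotes prices to a stream of buyers and sees only whether each one buys. Myopic Bayesian pricing can then settle on a wrong price forever. We show how to remove this failure by withholding the most recent observations from the seller. She quotes the myopic price of an old posterior, plus an alternating nudge that may be polynomially small of any order. Her prior can be any distribution, parametric or not, over uniformly smooth demand curves with strongly concave revenue, interior optimal prices, and purchase probabilities bounded away from 0 and 1. With a delay of order $t/\log^4 t$ at buyer $t$, her Bayesian regret is $O(\sqrt T\log^4T)$. In the worst case over priors, this is optimal up to the logarithmic factor. With a fixed delay $d$ and nudges confined to an initial stretch, her worst-case long-run loss per buyer is $d^{-1/2}$, up to a factor $O(\log^2d)$. The regret bound extends to several products that are repriced one at a time.

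## 1 Introduction

Suppose that a seller does not know her demand curve, holds a prior over it, and always quotes the price that maximizes expected revenue from the next buyer. If valuations are completely censored, she learns the level of demand at the prices she quotes. To know whether a price is optimal she also needs the slope of demand, which she learns only when her prices vary. As her beliefs settle, they stop varying.

This problem of *incomplete learning* has a long history [Rothschild, 1974; McLennan, 1984; Easley and Kiefer, 1988]. Harrison *et al.* (2012) show that, with just two possible demand curves, myopic prices can be attracted to the point where the curves cross. Kaji *et al.* (2026) show that incorrect learning has probability one in regular Gaussian linear models, even for an optimal decision maker with any discount factor below one. Slivkins *et al.* (2025) characterize the finite reward structures on which a greedy algorithm succeeds, and find that failure is common.

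The standard remedy is forced experimentation, which can attain the optimal regret of order $\sqrt T$ or come close to it [Kleinberg and Leighton, 2003; Broder and Rusmevichientong, 2012; den Boer and Zwart, 2014; Keskin and Zeevi, 2014]. Greedy strategies also succeed when random covariates supply the variation [Bastani *et al.*, 2021; Raghavan *et al.*, 2020]. Closer to our approach are two papers that restrict the data. Keskin and Zeevi (2018) improve certainty-equivalence control of a one-parameter system by limiting its memory. Immorlica *et al.* (2020) induce exploration among finitely many arms by showing different agents different parts of the history. Delayed feedback, by contrast, is usually analyzed as a cost [Joulani *et al.*, 2013].

Our starting point is the work of Chhabra *et al.* (2018), who ask when and why myopic pricing works. For uniform valuations and a Pareto prior, they show that it has finite regret if purchasers disclose their valuations. In their experiments it underperforms under complete censoring. They also observe that restricting the data can help, by protecting a misspecified posterior from outliers. We ask whether a restriction of the data can repair myopia itself, under complete censoring and for all priors at once.

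**Contributions** We censor the most recent observations. Throughout, demand is uniformly smooth, revenue is strongly concave with an interior maximizer, and response probabilities are bounded away from zero. Regret is averaged over the prior, which is otherwise arbitrary.

First, we determine what a fixed delay achieves. A myopic seller whose information is $d$ buyers old eventually loses $O(\log^2d/\sqrt d)$ per buyer under every prior, and loses $\Omega(1/\sqrt d)$ under some prior. Her worst-case long-run loss thus vanishes as her information gets older. Second, one schedule of growing delays gives regret $O(\sqrt T\log^4T)$ for every prior. The same holds for several products when one price is revised at a time. We know of no earlier guarantee of this generality for myopic pricing with purchase-only feedback.

These results need a small perturbation of the price, because some priors make the very first myopic price uninformative. We use a deterministic nudge of alternating sign. Its size enters the bounds only through its logarithm, and it can be of order $t^{-\beta}$ for any fixed $\beta\ge1$. Schemes that learn from small forced perturbations use a size of order $t^{-1/4}$. For $\beta\geq 4$ we prove that our nudges, combined with any fixed delay or with none, still leave linear regret for some prior.

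## 2 The Model

Prices lie in a closed interval $I\subseteq[0,1]$. A buyer who is quoted $q$ gives a response $y$ in a finite set $\mathcal Y$ with probability $D_y(q)$, and the seller earns a known amount $g_y(q)$. The unknown is the demand curve $D=(D_y)_{y\in\mathcal Y}$. Expected revenue is $R_D(q)=\sum_yg_y(q)D_y(q)$.

The main case is complete censoring. There $\mathcal Y=\{0,1\}$, $g_y(q)=qy$, and $D_1(q)$ is the probability that a valuation is at least $q$. Larger response sets will let us treat several products.

Fix $\eta,\kappa>0$ and $K\ge1$. Let $\mathcal D$ be the class of demand curves that satisfy the following.

- **(A1)** $D_y\ge\eta$. The functions $D_y$ and $g_y$ are $C^2$, and they and their first two derivatives are bounded by $K$ in absolute value.
- **(A2)** $R_D''\le-\kappa$ on $I$.
- **(A3)** The maximizer of $R_D$ is at distance at least $\eta$ from the endpoints of $I$.

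The prior is any Borel probability measure on $\mathcal D$. The true $D$ is drawn from it once, and buyers respond independently given $D$ and their prices. A strategy chooses $q_t$ as a function of $y_1,\dots,y_{t-1}$. The loss on buyer $t$ and the Bayesian regret are
$$\rho_t=\mathbb E\big[\max_qR_D(q)-R_D(q_t)\big],\qquad \mathrm{Reg}(T)=\sum_{t\le T}\rho_t .$$

For a belief $\nu$ on $\mathcal D$, let $R_\nu=\int R_D\,d\nu$. The *myopic price* $p(\nu)$ is the maximizer of $R_\nu$. By (A2) and (A3), it is at distance at least $\eta$ from the endpoints, and $R_\nu'(p(\nu))=0$. Its expected loss is
$$\ell(\nu)=\int\max_qR_D(q)\,d\nu-R_\nu(p(\nu)).$$
Let $\mu_n$ be the posterior after $n$ buyers. Write $p_n=p(\mu_n)$ and $\ell_n=\ell(\mu_n)$, with $\mu_n=\mu_0$ for $n<0$.

Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $\eta,\kappa,K$. They never depend on the prior.

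## 3 Pricing with a fixed delay

### 3.1 Strategies

The myopic strategy with delay $d\ge1$ and nudge $\sigma\in(0,\eta]$ quotes
$$q_t=p_{t-d}+(-1)^t\sigma. \tag{1}$$
Ordinary myopic pricing corresponds to $d=1$ and no nudge. Our proofs apply equally with $(-1)^{t+1}$ in place of $(-1)^t$.

The following intuition explains why delay should matter. Take two demand curves whose slopes differ by about $\epsilon$, and suppose that the myopic price is at distance $x$ from their crossing point. Each response moves the myopic price by about $\epsilon^2x$. Without delay, these moves shrink as the price approaches the crossing, and the price is trapped. With delay, the seller collects $d$ responses before she reacts, and then moves by about $\epsilon^2\sqrt d\,x$. If $\epsilon^2\sqrt d$ is large, she lands farther from the crossing than she started. Being trapped costs about $\epsilon^2$ per buyer, so only traps costing $O(d^{-1/2})$ should survive.

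### 3.2 The Seller's Bayesian Updates

A general posterior has no crossing point and no finite set of parameters to track. We replace the calculation above by an inequality that holds for all beliefs.

**Lemma 1.** *Let $D$ be drawn from any belief on $\mathcal D$. Let finitely many buyers be quoted prices fixed in advance, and let $\nu$ be the posterior after their responses. Suppose that the buyers include $M\geq1$ disjoint pairs whose price differences lie in $[\Delta,2\Delta]$, where $\Delta>0$, and that these $2M$ prices are within $r$ of a point $\bar q\in I$. Then*
$$\mathbb E\big[\ell(\nu)\,\mathbf 1\{|p(\nu)-\bar q|\le2\Delta\}\big]\le C\big(M^{-1/2}+r^2\big).$$

The bound does not deteriorate as $\Delta\to0$. Price differences far too small to teach the seller anything useful still move her myopic price by more than their own size, unless her loss is already small.

The proof exchanges the two responses within a pair. This tilts the posterior according to the slope of demand, so the expected marginal revenue responds in proportion to its own variance. On the other hand, a bounded function of $M$ independent pairs has total signed sensitivity $O(\sqrt M)$ to such exchanges. That step adapts the classical bound on the total influence of a monotone Boolean function [O'Donnell, 2014]. Complete proofs of all results are in the supplementary information below.

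### 3.3 Long-run loss of the myopic strategy

**Theorem 2.** *There is a constant $C_2$ with the following property. Let $d\geq1$ and $0<\sigma\le\min(\eta,1/d)$, and put $L=\lceil\log_2(2/\sigma)\rceil$ and $N=\lceil C_2dL^3\rceil$. Take any prior on $\mathcal D$, any $n_0\ge0$, and any strategy that follows (1) for $n_0+d<t\le n_0+N$. Then*
$$\mathbb E\,\ell_n\le \frac{C_2L^2}{\sqrt d}\qquad\text{for all }n\ge n_0+N .$$

Because of the delay, the next $d$ prices are always fixed in advance, so Lemma 1 applies to them. It turns many price differences of size $\Delta$ into many differences of size at least $2\Delta$, one delay later. The nudge starts this process. It cannot continue for $L$ rounds, so either the loss falls or the myopic price moves appreciably. Both events reduce the expected value of $\sqrt{\ell_n}$.

The exponent $1/2$ is correct even for linear demand.

**Theorem 3.** *Consider complete censoring with $I=[1/4,3/4]$ and $(\eta,\kappa,K)=(1/8,1,2)$. There is an absolute constant $c>0$ such that, for every $d\ge1$, some pair of linear demand curves in $\mathcal D$ has the following property. Suppose that the prior is supported on the pair and gives each curve probability at least $0.49$. Suppose also that $q_t=p_{t-d}+e_t\in I$ for a fixed sequence with $\sum_t|e_t|^{1/2}\le2$. Then $\rho_t\ge c/\sqrt d$ for every $t$.*

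The proof constructs a Lyapunov function of the last $d$ beliefs. It is a discrete counterpart of the known stability of the equation $dx(t)=s\,x(t-1)\,dW(t)$ for small $s$ [Mohammed and Scheutzow, 1997].

**Corollary 4.** *In the setting of Theorem 3, let the seller follow (1) with $\sigma=\eta d^{-3}$ for the first $N$ buyers, with $N$ as in Theorem 2, and quote $p_{t-d}$ afterwards. For all sufficiently large $d$,*
$$\frac c{\sqrt d}\le\sup_{\text{priors on }\mathcal D}\ \limsup_{t\to\infty}\rho_t\le\frac{C\log^2d}{\sqrt d}.$$

The upper bound follows from Theorem 2, since $\rho_t=\mathbb E\,\ell_{t-d}$ for $t>N$. The lower bound follows from Theorem 3, since $N\sqrt\sigma=O(d^{-1/2}\log^3d)$.

## 4 Pricing with a growing delay

### 4.1 Regret Bounds

Fix $\beta\ge1$. For $h\ge0$, *epoch* $h$ consists of the buyers $2^h\le t<2^{h+1}$. Let $h(t)$ be the epoch of buyer $t$, and set
$$d_h=\Big\lceil\frac{2^h}{(h+1)^4}\Big\rceil,\qquad\sigma_h=\eta\,2^{-\beta h},\qquad n(t)=\max_{1\le s\le t}\,(s-d_{h(s)}).$$
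When buyer $t$ arrives, the seller has been shown the first $n(t)$ responses. The maximum ensures that no response is ever withdrawn. She quotes
$$q_t=p_{n(t)}+(-1)^t\sigma_{h(t)}. \tag{2}$$
The delays and nudges depend on neither the prior nor the horizon.

**Theorem 5.** *For every prior on $\mathcal D$ and every $T\ge2$, strategy (2) satisfies*
$$\mathrm{Reg}(T)\le C\sqrt T\log^4T,$$
*where $C$ depends only on $\eta,\kappa,K,\beta$.*

The proof applies Theorem 2 within each epoch to bound the loss in the next.

No strategy can improve on this worst-case rate by more than the logarithmic factor. In the setting of Theorem 3, for each $T$ some prior forces regret $\Omega(\sqrt T)$ on every strategy. This lower bound is essentially that of Broder and Rusmevichientong (2012), and we recall its proof in the supplementary information.

The growth of the delay is essential. For $\beta\ge4$, the nudges in (2) satisfy $\sum_t\sigma_{h(t)}^{1/2}\le2$. By Theorem 3, they leave linear regret for some prior if the delay is held fixed.

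### 4.2 Several products

Now let there be $m$ products with prices $\mathbf q\in I^m$. A buyer chooses product $y\in\{1,\dots,m\}$, or nothing ($y=0$), with probability $D_y(\mathbf q)$. Revenue is $R_D(\mathbf q)=\sum_{y\ge1}q_yD_y(\mathbf q)$. Let $\mathcal D_m$ be the class in which:

- each $D_y$ is $C^2$ and at least $\eta$, with partial derivatives up to order two bounded by $K$;
- the Hessian of $R_D$ is at most $-\kappa$ times the identity;
- the best price for any one product, given any prices for the others, is at distance at least $\eta$ from the endpoints of $I$.

Divide epoch $h$ into $\lfloor\sqrt{h+1}\rfloor$ phases of lengths as equal as possible. In each phase one product is open for repricing, and the products are opened in cyclic order. The other prices stay at their last quoted values, starting from an arbitrary vector. For buyer $t$, the seller chooses the open price to maximize total expected revenue under $\mu_{n(t)}$, and adds the nudge in (2).

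**Theorem 6.** *For every prior on $\mathcal D_m$ and every $T\ge2$, this strategy has Bayesian regret at most $C\sqrt T\log^4T$ against the jointly optimal price vector. Here $C$ depends only on $\eta,\kappa,K,\beta,m$.*

By Theorem 2, each phase is an almost exact line search on the true revenue function. The seller therefore performs coordinate ascent, although each of her choices is myopic.

## 5 Conclusions

Chhabra *et al.* (2018) found that restricting a seller's data can protect her from a wrong model. We have shown that it can also protect her from her own myopia when the model is right. For smooth demand with strongly concave revenue, a growing delay and a vanishing nudge give the optimal worst-case Bayesian regret up to logarithms, with no condition on the form of the prior.

Our guarantees are averages over a correctly specified prior, and they rely on a continuum of prices. We have not treated misspecified priors, revenue curves that are only unimodal, or the simultaneous repricing of several products. Nor do we claim that the logarithmic factors are tight.

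## References

[Bastani *et al.*, 2021] H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3):1329–1349, 2021.

[Beck and Tetruashvili, 2013] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

[Broder and Rusmevichientong, 2012] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 60(4):965–980, 2012.

[Chhabra *et al.*, 2018] M. Chhabra, S. Das, and I. Ryzhov. The promise and perils of myopia in dynamic pricing with censored information. In *Proceedings of IJCAI*, pages 4994–5001, 2018.

[den Boer and Zwart, 2014] A. V. den Boer and B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, 60(3):770–783, 2014.

[Easley and Kiefer, 1988] D. Easley and N. M. Kiefer. Controlling a stochastic process with unknown parameters. *Econometrica*, 56(5):1045–1064, 1988.

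[Harrison *et al.*, 2012] J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3):570–586, 2012.

[Immorlica *et al.*, 2020] N. Immorlica, J. Mao, A. Slivkins, and Z. S. Wu. Incentivizing exploration with selective data disclosure. In *Proceedings of EC*, 2020.

[Joulani *et al.*, 2013] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *Proceedings of ICML*, 2013.

[Kaji *et al.*, 2026] T. Kaji, M. Kandori, and Y. Yamamoto. Persistent misperception with correctly specified models, Part II: Rational under-learning. arXiv:2611.39027, 2026.

[Keskin and Zeevi, 2014] N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

[Keskin and Zeevi, 2018] N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66(4):1136–1167, 2018.

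[Kleinberg and Leighton, 2003] R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for on-line posted-price auctions. In *Proceedings of FOCS*, pages 594–605, 2003.

[McLennan, 1984] A. McLennan. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7(3):331–347, 1984.

[Mohammed and Scheutzow, 1997] S.-E. A. Mohammed and M. K. R. Scheutzow. Lyapunov exponents of linear stochastic functional differential equations, Part II: Examples and case studies. *Annals of Probability*, 25(3):1210–1240, 1997.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raghavan *et al.*, 2020] M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z. S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. arXiv:2005.10624, 2020.

[Rothschild, 1974] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2):185–202, 1974.

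[Slivkins *et al.*, 2025] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure. arXiv:2503.04010, 2025.

## Supplementary Information

### A Preliminaries

Let $\mathcal F_n$ be generated by $y_1,\dots,y_n$, and write $\mathbb E_n$ for expectation given $\mathcal F_n$. By (A1), $|\mathcal Y|\le1/\eta$. Hence a constant $K'$ bounds $|R_D|$, $|R_D'|$ and $|R_D''|$, and $0\le\ell\le2K'$.

By (A2), $\max R_D-R_D(q)\le R_D'(q)^2/(2\kappa)$. Since $R_\nu(p(\nu))\ge R_\nu(q)$,
$$\ell(\nu)\le\frac1{2\kappa}\int R_D'(q)^2\,d\nu\qquad\text{for every }q\in I. \tag{3}$$

For a bounded stopping time $\tau\ge n$,
$$\ell_\tau=\mathbb E_\tau[\max R_D-R_D(p_n)]-\big(R_{\mu_\tau}(p_\tau)-R_{\mu_\tau}(p_n)\big).$$
Strong concavity therefore gives
$$\mathbb E_n\ell_\tau\le\ell_n-\frac\kappa2\,\mathbb E_n(p_\tau-p_n)^2. \tag{4}$$
In particular, $\ell_n$ is a supermartingale under every strategy. By Jensen's inequality, so is $\sqrt{\ell_n}$.

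Finally, conditioning on $\mathcal F_{t-1}$ gives the first inequality below for every strategy. Conditioning on $\mathcal F_n$ gives the second when $q_t=p_n+e$, with $n<t$ and $e$ a constant:
$$\rho_t\ge\mathbb E\,\ell_{t-1},\qquad\qquad\rho_t\le\mathbb E\,\ell_n+K'e^2/2. \tag{5}$$

### B Proof of Lemma 1

Let the pairs be $(s_i,t_i)$, ordered so that $\Delta_i=q_{t_i}-q_{s_i}\in[\Delta,2\Delta]$. Note that $\Delta\le\min(1,2r)$. Let $\mathbf y$ be the vector of all responses, and write $a_i=y_{s_i}$ and $b_i=y_{t_i}$. Let $\mathbf y^i$ be $\mathbf y$ with these two entries exchanged. The likelihood of $\mathbf y^i$ divided by that of $\mathbf y$ is
$$\Lambda_i=\frac{D_{a_i}(q_{t_i})\,D_{b_i}(q_{s_i})}{D_{a_i}(q_{s_i})\,D_{b_i}(q_{t_i})}\in[\eta^2,\eta^{-2}].$$
Put $\lambda_y=D_y'(\bar q)/D_y(\bar q)$. The first two derivatives of $\log D_y$ are bounded, so
$$\Lambda_i=1+O(\Delta),\qquad \Lambda_i=1+\Delta_i(\lambda_{a_i}-\lambda_{b_i})+O(\Delta r). \tag{6}$$

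Define
$$X=R_D'(\bar q),\qquad\bar X(\mathbf y)=\mathbb E[X\mid\mathbf y],\qquad V=\mathrm{Var}(X\mid\mathbf y).$$
For a constant $A\ge1$ to be chosen, let
$$f(\mathbf y)=\tanh\frac{\bar X(\mathbf y)}{A\Delta},\qquad\omega_i=\frac\Delta{\Delta_i}\big(g_{a_i}(\bar q)-g_{b_i}(\bar q)\big),\qquad S=\sum_{i=1}^M\omega_i\big(f(\mathbf y^i)-f(\mathbf y)\big).$$
The weight $\omega_i$ is a bounded function of $\mathbf y$, and it changes sign under the $i$th exchange. We bound $\mathbb ES$ from both sides.

*Step 1: the upper bound.* Condition on $D$. The change of variables $\mathbf y\mapsto\mathbf y^i$ gives, for any function $\phi$,
$$\mathbb E[\omega_i\phi(\mathbf y^i)\mid D]=-\mathbb E[\omega_i\Lambda_i\phi(\mathbf y)\mid D].$$
Taking $\phi=1$ shows that the variables $\omega_i(1+\Lambda_i)$ have conditional mean zero. They are also bounded and conditionally independent. Taking $\phi=f$ and using $|f|\le1$, we get
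$$\mathbb ES=-\mathbb E\Big[f(\mathbf y)\sum_i\omega_i(1+\Lambda_i)\Big]\le C\sqrt M. \tag{7}$$

*Step 2: the average tilt.* By (6),
$$Y:=\frac1{M\Delta}\sum_i\omega_i(\Lambda_i-1)=\frac1M\sum_i\big(g_{a_i}(\bar q)-g_{b_i}(\bar q)\big)(\lambda_{a_i}-\lambda_{b_i})+O(r).$$
Suppose that $a_i$ and $b_i$ were independent with law $D(\bar q)$. Since $\sum_yD_y'=0$, the $i$th summand would have mean
$$2\sum_yg_y(\bar q)D_y'(\bar q)=2X-2\sum_yg_y'(\bar q)D_y(\bar q).$$
Given $D$, the actual laws of $a_i$ and $b_i$ are within $O(r)$ of $D(\bar q)$ in total variation, and all responses are independent. It follows that
$$Z:=Y-2X+\frac2M\sum_ig'_{a_i}(\bar q)\quad\text{satisfies}\quad\mathbb EZ^2\le C(M^{-1}+r^2). \tag{8}$$
The last sum in $Z$ depends only on $\mathbf y$. Hence
$$\mathrm{Cov}(X,Y\mid\mathbf y)=2V+\mathrm{Cov}(X,Z\mid\mathbf y)\ge2V-\sqrt{V\,\mathbb E[Z^2\mid\mathbf y]}. \tag{9}$$

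*Step 3: the lower bound.* By Bayes' rule and (6),
$$\bar X(\mathbf y^i)-\bar X(\mathbf y)=\frac{\mathrm{Cov}(X,\Lambda_i\mid\mathbf y)}{\mathbb E[\Lambda_i\mid\mathbf y]}=\mathrm{Cov}(X,\Lambda_i\mid\mathbf y)+O(\Delta^2\sqrt V),$$
and this difference is $O(\Delta\sqrt V)$. An exchange thus changes the argument of $\tanh$ by $O(\sqrt V/A)$, which is bounded.

For bounded $z$, uniformly in $x$,
$$\tanh(x+z)-\tanh x=\mathrm{sech}^2(x)\,\big(z+O(z^2)\big).$$
This holds because $|\tanh''|\le2\,\mathrm{sech}^2$ and $\mathrm{sech}^2(x+z)\le e^{2|z|}\mathrm{sech}^2x$. With $\psi=\mathrm{sech}^2\big(\bar X(\mathbf y)/(A\Delta)\big)$, we obtain
$$S=\frac{M\psi}A\Big(\mathrm{Cov}(X,Y\mid\mathbf y)+O(r\sqrt V)+O(V/A)\Big),$$
where the implied constants do not depend on $A$. Fix $A$ so that the last term is at most $V/2$ in absolute value. By (9) and the inequality $xy\le x^2/4+y^2$,
$$S\ge\frac{M\psi}A\big(V-\mathbb E[Z^2\mid\mathbf y]-Cr^2\big).$$
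Take expectations and use (7), (8) and $0<\psi\le1$. This gives
$$\mathbb E[\psi V]\le C(M^{-1/2}+r^2). \tag{10}$$

*Step 4: conclusion.* If $|p(\nu)-\bar q|\le2\Delta$, then $|\bar X(\mathbf y)|=|R_\nu'(\bar q)|\le2K'\Delta$, and so $\psi\ge\mathrm{sech}^2(2K')$. On this event, (3) gives
$$\ell(\nu)\le\frac{V+\bar X(\mathbf y)^2}{2\kappa}\le C(\psi V+r^2).$$
The lemma follows from (10). ∎

### C Proof of Theorem 2

Put $B=(L+3)d$. We first show that a block of $B$ buyers makes progress.

**Lemma 7.** *There are constants $C_1>0$ and $c_1\in(0,1)$ with the following property. Suppose that (1) is followed for $n_0+d<t\le n_0+B$, with $\sigma$ and $L$ as in Theorem 2. On the event $\ell_{n_0}\ge C_1L^2/\sqrt d$,*
$$\mathbb E_{n_0}\sqrt{\ell_{n_0+B}}\le(1-c_1/L)\sqrt{\ell_{n_0}}.$$

*Proof.* Condition on $\mathcal F_{n_0}$. Put $v=\ell_{n_0}$ and $r=\sqrt{v/(C_1L)}$. Let $\tau$ be the first $n\ge n_0$ at which
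$$\ell_n<v/2\quad\text{or}\quad|p_n-p_{n_0}|>r,$$
and let $E=\{\tau>n_0+B\}$. We claim that $\Pr(E)\le1/2$ if $C_1$ is large enough. The constants $C$ below do not depend on $C_1$.

Since $v\le2K'$, we have $d\ge(C_1/2K')^2L^4$. For large $C_1$, the integer $u=\lfloor d/(2L+2)\rfloor$ therefore satisfies $u\ge d/(8L)$ and $u\ge16/\eta^2$. For $0\le j\le L$, define
$$k_j=n_0+(j+2)d,\qquad W_j=\{t:|t-k_j|\le(j+1)u\}.$$
Because $(L+1)u\le d/2$, all buyers considered below are priced by (1).

Let $G_j$ be the event that $W_j$ contains at least $\eta u/2$ disjoint pairs of buyers whose prices differ by at least $2^j\sigma$. The event $G_L$ is empty, since $2^L\sigma\ge2$.

*The first window.* The set $W_0$ contains $u$ disjoint pairs $(t,t+1)$ in which buyer $t$ receives the nudge $-\sigma$. For such a pair, with $n=t-d\geq n_0$,
$$q_{t+1}-q_t=p_{n+1}-p_n+2\sigma.$$
We have $\mathbb E_nR'_{\mu_{n+1}}(p_n)=R'_{\mu_n}(p_n)=0$. So some value of $y_{n+1}$ gives $R'_{\mu_{n+1}}(p_n)\ge0$, and hence $p_{n+1}\ge p_n$. That value has conditional probability at least $\eta$.

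Consider the indicators of $p_{n+1}\ge p_n$ for the $u$ pairs. After subtracting their conditional means, they are martingale differences bounded by one. Chebyshev's inequality gives
$$\Pr(G_0^c)\le\frac u{(\eta u/2)^2}\le\frac14.$$

*From one window to the next.* Fix $j<L$ and an integer $i$ with $(j+1)u<i\le(j+2)u$. Put $n=k_j-i$ and $n'=k_j+i$. Since $n'-n\le d$, the prices of buyers $n+1,\dots,n'$ are $\mathcal F_n$-measurable. These buyers include $W_j$, so $G_j\in\mathcal F_n$.

Condition on $\mathcal F_n$, and suppose that $G_j\cap\{\tau>n\}$ holds. For $t\in W_j$ we have $n_0\le t-d\le n$, so $|q_t-p_n|\le2r+\sigma$. Each price difference counted by $G_j$ lies in one of the intervals $[2^l\sigma,2^{l+1}\sigma)$ with $j\le l<L$. Thus, for some $\Delta\ge2^j\sigma$, at least $\eta u/(2L)\ge\eta d/(16L^2)$ of these differences lie in $[\Delta,2\Delta]$.

Apply Lemma 1 to the belief $\mu_n$ and the buyers $n+1,\dots,n'$, with $\bar q=p_n$. Since $\sigma\le1/d$,
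$$\mathbb E_n\big[\ell_{n'}\mathbf 1\{|p_{n'}-p_n|<2^{j+1}\sigma\}\big]\le C\Big(\frac L{\sqrt d}+r^2\Big)\le\frac{2Cv}{C_1L}.$$
On $E$ we have $\tau>n$ and $\ell_{n'}\ge v/2$. Therefore
$$\Pr\big(E\cap G_j\cap\{|p_{n'}-p_n|<2^{j+1}\sigma\}\big)\le\frac{4C}{C_1L}. \tag{11}$$

The buyers $n+d=k_{j+1}-i$ and $n'+d=k_{j+1}+i$ belong to $W_{j+1}$. They have the same parity, so their prices differ by exactly $|p_{n'}-p_n|$. The $u$ choices of $i$ give disjoint pairs. If $G_{j+1}$ fails, at least $u/2$ of these pairs have a difference below $2^{j+1}\sigma$. By (11) and Markov's inequality,
$$\Pr(E\cap G_j\cap G_{j+1}^c)\le\frac{8C}{C_1L}.$$
Since $G_L$ is empty, summing over $j<L$ gives $\Pr(E)\le1/4+8C/C_1$. This is at most $1/2$ for large $C_1$, which proves the claim.

*Progress.* Let $\tau'=\min(\tau,n_0+B)$ and $x=\ell_{\tau'}/v$. Combine (4) with the identity $\sqrt x=\frac{1+x}2-\frac{(1-\sqrt x)^2}2$ to get
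$$\mathbb E\sqrt x\le1-\mathbb E\Big[\frac{\kappa(p_{\tau'}-p_{n_0})^2}{4v}+\frac{(1-\sqrt x)^2}2\Big].$$
Outside $E$, either $|p_{\tau'}-p_{n_0}|>r$ or $x<1/2$. The expression in brackets is then at least $\min\{\kappa/(4C_1L),\,1/25\}$. Hence $\mathbb E\sqrt x\le1-c_1/L$ for a constant $c_1\in(0,1)$. Since $\sqrt{\ell_n}$ is a supermartingale, the bound passes from time $\tau'$ to time $n_0+B$. ∎

To prove Theorem 2, put $\ell^*=C_1L^2/\sqrt d$, $H=\lceil L^2/c_1\rceil$ and $n_i=n_0+iB$. For large $C_2$ we have $HB\le N$. Let $A_i$ be the event that $\ell_{n_0},\ell_{n_1},\dots,\ell_{n_i}$ are all at least $\ell^*$. Applying Lemma 7 to successive blocks gives
$$\mathbb E\big[\sqrt{\ell_{n_H}}\,\mathbf 1_{A_H}\big]\le(1-c_1/L)^H\sqrt{2K'}\le e^{-L}\sqrt{2K'}\le\sqrt{2K'}/d.$$
So $\mathbb E[\ell_{n_H}\mathbf 1_{A_H}]\le2K'/d$.

On $A_H^c$, condition at the first $n_i$ with $\ell_{n_i}<\ell^*$. The supermartingale property gives $\mathbb E[\ell_{n_H}\mathbf 1_{A_H^c}]\le\ell^*$. Thus $\mathbb E\,\ell_{n_H}\le C_2L^2/\sqrt d$ for large $C_2$. The theorem follows because $\mathbb E\,\ell_n$ is nonincreasing. ∎

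### D Proof of Theorem 3

Let $\epsilon=\epsilon_0d^{-1/4}$, where $\epsilon_0\le1/4$ is a small absolute constant. Take the purchase probabilities
$$D_1^\pm(q)=\tfrac12-(1\pm\epsilon)\big(q-\tfrac12\big). \tag{12}$$
Both curves belong to $\mathcal D$. Their optimal prices are $p^\pm=\frac14+\frac1{4(1\pm\epsilon)}$, so $p^--p^+\ge\epsilon/2$. Under $D^\pm$, the price $q$ loses $(1\pm\epsilon)(q-p^\pm)^2$.

Let $x_n=\mu_n(D^+)-\mu_n(D^-)$, so that $|x_0|\le0.02$. If $|x_n|\le1/2$, each curve has posterior probability at least $1/4$. Every price is at distance at least $\epsilon/4$ from one of $p^\pm$, so in that case $\ell_n\ge\epsilon^2/100$. By (5), it suffices to show that $\Pr(|x_n|>1/2)\le1/2$ for all $n$.

*The belief process.* The posterior mean slope is $-(1+\epsilon x_n)$, so
$$\big|p_n-\tfrac12\big|=\frac{\epsilon|x_n|}{4(1+\epsilon x_n)}\le\frac{\epsilon|x_n|}3.$$
Let $P\in[1/8,7/8]$ be the probability, given $\mathcal F_n$, that buyer $n+1$ buys. Bayes' rule gives
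$$x_{n+1}=x_n+\epsilon\big(q_{n+1}-\tfrac12\big)\xi,\qquad\xi=-(1-x_n^2)\frac{y_{n+1}-P}{P(1-P)}.$$
Here $\mathbb E_n\xi=0$ and $|\xi|\le8$. Write $x=x_n$, $z_j=x_n-x_{n-j}$ and $z=z_{d-1}$. Then
$$x_{n+1}=x+\zeta+\epsilon e_{n+1}\xi,\qquad\text{where }\zeta=\epsilon\big(p_{n+1-d}-\tfrac12\big)\xi .$$
The term $\zeta$ satisfies
$$\mathbb E_n\zeta=0,\qquad\zeta^2\le8\epsilon^4(x-z)^2\le\frac{16\epsilon_0^4}d(x^2+z^2). \tag{13}$$

*A Lyapunov function.* Let $\theta=1-1/(2d)$, so that $\theta^d\ge1/2$. Define
$$J_n=\frac1{10d}\sum_{j=0}^{d-1}\theta^j(x_n-x_{n-j})^2,\qquad Q_n=x_n^2+J_n.$$
Then $Q_{n+1}=\Phi(x_{n+1}-x_n)$, where
$$\Phi(w)=(x+w)^2+\frac1{10d}\sum_{j=0}^{d-2}\theta^{j+1}(z_j+w)^2=:\Phi(0)+2aw+bw^2.$$
We have $1\le b\le1.1$, and $|a-x|\le\sqrt{J_n/10}$ by the Cauchy–Schwarz inequality. With $U=J_n+z^2/10$,
$$Q_n-\Phi(0)=(1-\theta)J_n+\frac{\theta^dz^2}{10d}\ge\frac U{2d}. \tag{14}$$
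We show that $\mathbb E_n\Phi(\zeta)^{1/4}\le Q_n^{1/4}$ when $\epsilon_0$ is small.

*Case 1: $x^2\le100U$.* Here $x^2+z^2\le110U$. By (13) and (14),
$$\mathbb E_n\Phi(\zeta)=\Phi(0)+b\,\mathbb E_n\zeta^2\le Q_n-\frac U{2d}+\frac{1936\,\epsilon_0^4U}d\le Q_n.$$
The claim follows from Jensen's inequality.

*Case 2: $x^2>100U$.* Here $x^2\le\Phi(0)\le1.01x^2$ and $|a-x|\le0.032|x|$, so $0.9\le a^2/\Phi(0)\le1.1$. By (13), $|\zeta|\le5\epsilon_0^2\sqrt{\Phi(0)}$. Apply the expansion $(1+s)^{1/4}=1+\frac s4-\frac{3s^2}{32}+O(|s|^3)$ with $s=(2a\zeta+b\zeta^2)/\Phi(0)$. This yields
$$\frac{\mathbb E_n\Phi(\zeta)^{1/4}}{\Phi(0)^{1/4}}=1+\frac{\mathbb E_n\zeta^2}{\Phi(0)}\Big(\frac b4-\frac{3a^2}{8\Phi(0)}+O(\epsilon_0^2)\Big).$$
The expression in parentheses is at most $0.275-0.3375+O(\epsilon_0^2)$, which is negative. The claim follows since $\Phi(0)\le Q_n$.

*The nudges.* The function $\sqrt\Phi$ is the Euclidean norm of an affine function of $w$, and it is $\sqrt b$-Lipschitz. Hence
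$$Q_{n+1}^{1/4}\le\Phi(\zeta)^{1/4}+3\sqrt{\epsilon|e_{n+1}|}.$$
Since $Q_0=x_0^2$, taking expectations and summing gives, for small $\epsilon_0$,
$$\mathbb E|x_n|^{1/2}\le\mathbb E\,Q_n^{1/4}\le\sqrt{0.02}+6\sqrt{\epsilon_0}\le\tfrac13.$$
By Markov's inequality, $\Pr(|x_n|>1/2)\le\sqrt2/3<1/2$. ∎

### E Proof of Theorem 5

Constants may now depend on $\beta$. We have $\sigma_h\le\min(\eta,1/d_h)$. Let $L_h$ and $N_h$ be the quantities in Theorem 2 for $d_h$ and $\sigma_h$. Then
$$L_h=O(h+1),\qquad N_h=O\Big(\frac{2^h}{h+1}\Big),\qquad\frac{L_h^2}{\sqrt{d_h}}=O(\gamma_h),\quad\text{where }\gamma_h=(h+1)^42^{-h/2}.$$

Take $n_0=2^h-1$. Every buyer $t>n_0+d_h$ in epoch $h$ has $n(t)=t-d_h$, and so is priced by (1). For all $h$ beyond a constant, $N_h\le2^{h-1}$ and $d_{h+1}\le2^{h-1}$. Theorem 2 then applies within epoch $h$, and every buyer $t$ in epoch $h+1$ has
$$n(t)\ge2^{h+1}-d_{h+1}\ge n_0+N_h.$$
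By Theorem 2 and (5), these buyers have $\rho_t=O(\gamma_h)$. The earlier epochs contribute a constant. Therefore
$$\mathrm{Reg}(T)\le C+C\sum_{h\le\log_2T}2^h\gamma_h\le C\sqrt T\log^4T.\qquad∎$$

*The lower bound for all strategies.* Take the curves (12) with $\epsilon=T^{-1/4}/4$ and equal prior probabilities. Let $\Gamma^\pm$ be the regret of a strategy under $D^\pm$, and let $P^\pm$ be the law of the $T$ responses. By the chain rule,
$$\mathrm{KL}(P^+\|P^-)\le C\epsilon^2\,\mathbb E^+\sum_{t\le T}\big(q_t-\tfrac12\big)^2\le C\epsilon^2(\Gamma^++T\epsilon^2).$$
Either $\Gamma^+>\sqrt T$, or this divergence is bounded by a constant. In the second case, use the Bretagnolle–Huber inequality $P^+(A)+P^-(A^c)\ge\frac12e^{-\mathrm{KL}(P^+\|P^-)}$ with $A=\{q_t\ge(p^++p^-)/2\}$, for each $t$. It gives $\Gamma^++\Gamma^-\ge cT\epsilon^2$. In both cases the Bayesian regret is $\Omega(\sqrt T)$.

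### F Proof of Theorem 6

Constants may now also depend on $m$. Let $F(\mathbf q)=\max R_D-R_D(\mathbf q)$, so that $\rho_t=\mathbb EF(\mathbf q_t)$.

Since $n(t)$ is nondecreasing, induction shows that $\mathbf q_t$ is $\mathcal F_{n(t)}$-measurable. Thus $\mathbf q_{t-1}$ is $\mathcal F_{n(t)}$-measurable, and it lies on the line over which the seller optimizes for buyer $t$. Conditioning on $\mathcal F_{n(t)}$ gives
$$\rho_t\le\rho_{t-1}+C\sigma_{h(t)}^2. \tag{15}$$
These increments sum to $O(2^{-h})$ over epoch $h$.

*One phase.* Condition on the history at the start of a phase in epoch $h$. The restriction of $D$ to the line of that phase satisfies (A1)–(A3). Here $g_y(q)=q$ for the open product, and $g_y$ is constant for every other response. For all $h$ beyond a constant, the phase is longer than $N_h+d_h$. Apply Theorem 2 with the current posterior as the prior, and then apply (5). The last price vector of the phase falls short of the maximum of $R_D$ on the line by $O(\gamma_h)$ in expectation.

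*One cycle.* We follow the usual analysis of cyclic coordinate ascent [Beck and Tetruashvili, 2013], allowing for errors. Consider $m$ consecutive phases in epoch $h$, labeled so that phase $i$ opens product $i$. Let $\mathbf q^{(0)}$ be the price vector just before them, and let $\mathbf q^{(i)}$ be the last vector of phase $i$. Let $\mathbf w^{(i)}$ maximize $R_D$ on the line of phase $i$. Put
$$G_i=R_D(\mathbf w^{(i)})-R_D(\mathbf q^{(i-1)}),\qquad E_i=R_D(\mathbf w^{(i)})-R_D(\mathbf q^{(i)}),\qquad W=\sum_{i=1}^m(G_i+E_i).$$
By strong concavity, $\mathbf w^{(i)}$ is within $\sqrt{2G_i/\kappa}$ of $\mathbf q^{(i-1)}$ and within $\sqrt{2E_i/\kappa}$ of $\mathbf q^{(i)}$. So every $\mathbf w^{(i)}$ is within $C\sqrt W$ of $\mathbf q^{(0)}$. Since $\partial_iR_D(\mathbf w^{(i)})=0$ and the second derivatives are bounded,
$$F(\mathbf q^{(0)})\le\frac{\|\nabla R_D(\mathbf q^{(0)})\|^2}{2\kappa}\le C_3W$$
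for a constant $C_3>1$. Consequently
$$F(\mathbf q^{(m)})=F(\mathbf q^{(0)})-W+2\sum_iE_i\le\Big(1-\frac1{C_3}\Big)F(\mathbf q^{(0)})+2\sum_iE_i, \tag{16}$$
and $\mathbb E[E_i]=O(\gamma_h)$ by the bound for one phase.

*One epoch.* Fix an integer $k$ with $(1-1/C_3)^k\le1/2$. For all $h$ beyond a constant, epoch $h$ has at least $km$ phases. Let $f_h$ be the value of $\rho_t$ for the last buyer of epoch $h$. Apply (16) to the last $k$ groups of $m$ phases, and (15) to the buyers before them. This gives
$$f_h\le\tfrac12f_{h-1}+C\gamma_h.$$
Since $\gamma_{h-1}\le\sqrt2\,\gamma_h$, induction gives $f_h=O(\gamma_h)$. By (15), $\rho_t=O(\gamma_h)$ throughout epoch $h+1$. Summing over epochs as in the proof of Theorem 5 completes the proof. ∎
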